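# Thresholds Make Unlabeled Data Help: A Criterion for Boolean Classes Closed under Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Darnstädt, Simon and Szörényi found a family of distributions under which Boolean literals can be learned from a bounded number of labels if unlabeled data is available, and from no bounded number otherwise. They asked which other concept classes behave in this way. We study all Boolean classes that are closed under projections, that is, under renaming, identifying and fixing variables. We show that their separation extends to such a class, with literals as the hard targets, *if and only if* the class obeys a threshold law of the kind that Bollobás and Thomason proved for monotone functions. For example, it extends to $k$-DNF but not to decision lists. For hierarchies of classes that are closed under substituting functions of two variables, we obtain a dichotomy without any restriction on the targets. Either unlabeled data saves an unbounded number of labels for every member of the hierarchy or, from some member on, a bounded number of labels suffices only where learning by rote succeeds as well. Finally, we bound the saving at fixed accuracy. It is $\Theta(n^k)$ for $k$-DNF over $n$ variables. It is $\Omega(n)$ for every class closed under projections that has thresholds at both ends and does not consist of bounded juntas.

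**Keywords and phrases** semi-supervised learning, label complexity, Boolean functions, threshold phenomena

## 1 Introduction

A PAC-learner [18] receives samples that are drawn from a domain distribution $P$ and labeled by a target concept from a known class $C$. With probability greater than $1-\delta$, it has to return a hypothesis of error less than $\varepsilon$. A *fully supervised* learner sees labeled samples only. A *semi-supervised* learner may also draw unlabeled samples, and a learner *under a fixed distribution* knows $P$. In all three settings we count labels, and we assume no compatibility between the target and $P$.

The following is known about the value of unlabeled data in this model:

- For some basic classes over the real line and smooth distributions, knowing $P$ saves only a constant factor [3].
- Dudley, Kulkarni, Richardson and Zeitouni [9] showed that a class can be uniformly learnable under each distribution of a family without being properly learnable under the family.
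- Darnstädt, Simon and Szörényi [8] separated the semi-supervised from the fully supervised setting. Under their distributions, the literals $x_1,\dots,x_n$ can be learned from a number of labels that does not depend on $n$. Without unlabeled data, no bounded number of labels beats random guessing.
- Golovnev, Pál and Szörényi [11] showed that the gap for literals is $\Theta(\log n)$, and that there is no gap for the class of all functions.

These results leave open how widespread the separation is:

- As noted in [8], the literals are contained in many standard classes. But the separation is not inherited by superclasses, since the semi-supervised learner must then cope with more targets. Somewhere between the literals and the class of all functions it disappears. The first question at the end of [8] asks which classes resemble the literals.
- Later work studies learning rates [12], relaxed benchmarks [10], and learnability under a given family of distributions [14, 15]. It does not provide a condition on a class that decides whether a separating family exists.

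We give such a condition. Although the question ranges over all families of distributions on Boolean cubes, the answer depends only on the acceptance probabilities of the concepts under independent, identically biased bits.

### Main Results:

Let $X_n=\{0,1\}^n$. We consider classes $C=\bigcup_{n\ge1}C_n$, where $C_n$ consists of Boolean functions on $X_n$. A *projection* is a map $\pi:X_r\to X_n$ each of whose components is one of the $r$ input variables or a constant. We call $C$ *closed under projections* if it contains the literal $x_1$ and if $f\in C_n$ implies $f\circ\pi\in C_r$. Such a class contains all non-negated literals, which we simply call literals.

Let $\mathcal P$ be a family of distributions, each on some cube $X_n$. We call $C$ *label-bounded on $\mathcal P$* if a semi-supervised learner PAC-learns $C$ under all $P\in\mathcal P$ from a number of labels that depends on $\varepsilon$ and $\delta$ only. The number of unlabeled samples may depend on $n$. A fully supervised learner is *$(\alpha,\beta)$-defeated on $\mathcal P$* if, for some $P\in\mathcal P$ and some target, its hypothesis has error at least $1/2-\beta$ with probability at least $1-\alpha$. Learners may be randomized and improper.

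Let $\mu_p$ be the distribution under which the bits are independent and equal to 1 with probability $p$, and let $\varphi_f(p)=\mu_p[f=1]$. For $j\ge1$, the *$j$-th scale* is the interval $I_j=(2^{-j-1},2^{-j}]$. We write $a_j(f)$ for the mean of $\varphi_f$ over $I_j$.

**Definition.** $C$ *has thresholds at 0* if there is a constant $K$ with the following property. For every $\theta>0$ there is a $W$ such that, for every $f\in C$, some binary sequence $(s_j)_{j\ge1}$ with at most $K$ changes of value satisfies
$$|a_j(f)-s_j|<\theta\quad\text{for all but at most } W \text{ scales } j .$$
$C$ *has thresholds at 1* if its dual class $\{x\mapsto 1-f(\mathbf 1-x)\mid f\in C\}$ has thresholds at 0. It *has thresholds* if it has them at one of the two ends.

In words: as $p$ decreases on a logarithmic scale, each concept is almost surely 0 or almost surely 1, except during boundedly many transitions of bounded length.

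▶ **Theorem 1.** *For every class $C$ that is closed under projections, the following statements are equivalent:*

1. *$C$ has thresholds.*
2. *There is a family $\mathcal P$ on which $C$ is label-bounded and on which, for all $m$ and all $\alpha,\beta>0$, every fully supervised learner with $m$ samples is $(\alpha,\beta)$-defeated with a literal as target.*
3. *There is a family $\mathcal P$ on which $C$ is label-bounded and on which some learner that returns a consistent literal does not PAC-learn the literals from a number of samples depending on $\varepsilon,\delta$ only.*

Can the restriction to literals as hard targets be removed? It can under one further closure property. A *hierarchy* is a sequence $C^1\subseteq C^2\subseteq\cdots$ of classes closed under projections such that, for every $k$, there is a $k'$ with the following property: substituting arbitrary functions of two variables for the variables of a concept from $C^k$ yields a concept from $C^{k'}$. The *rote learner* repeats the labels it has seen and answers 0 elsewhere.

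▶ **Theorem 2.** *Every hierarchy satisfies exactly one of the following statements:*

1. *Every $C^k$ has thresholds, and hence satisfies Statement 2 of Theorem 1.*
2. *For all sufficiently large $k$ and every family $\mathcal P$ on which $C^k$ is label-bounded, the rote learner PAC-learns all Boolean functions under $\mathcal P$ from a number of samples depending on $\varepsilon,\delta$ only.*

Our last result concerns the size of the gap on $n$ variables.

▶ **Theorem 3.** *Let $C$ be closed under projections, and assume one of the following:*

- *(a) $C$ has thresholds, and $g(n)=\log n$.*
- *(b) $C$ has thresholds at both ends, the number of relevant variables of its concepts is unbounded, and $g(n)=n$.*
- *(c) $C$ is the class $k$-DNF for a constant $k\geq 1$, and $g(n)=n^k$.*

*Then for all $\varepsilon_0,\alpha,\beta>0$ there is a $\kappa>0$ such that, for all sufficiently large $n$, some family $\mathcal P_n$ of distributions on $X_n$ has the following properties:*

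1. *For all $\varepsilon_0\le\varepsilon\le1/2$, a semi-supervised learner PAC-learns $C_n$ under $\mathcal P_n$ from $O(\log(1/(\varepsilon\delta))/\varepsilon)$ labels. The hidden constant depends on $C$ only.*
2. *Every fully supervised learner with at most $\kappa g(n)$ samples is $(\alpha,\beta)$-defeated on $\mathcal P_n$ with a target from $C_n$.*

We add a few comments:

- The criterion is easy to apply (Lemma 9). Monomials, $k$-juntas, $k$-term DNF, $k$-DNF, $k$-CNF and Boolean combinations of $k$ monotone functions have thresholds. Decision lists, halfspaces and parities do not.
- The hierarchies of $k$-DNF and of $k$-CNF are of the first type in Theorem 2. Those of $k$-decision lists, of polynomial threshold functions of degree $k$, and of polynomials of degree $k$ over $\mathbb F_2$ are of the second type. The proof shows that "sufficiently large" can be taken as $k\ge2$, $k\ge2$ and $k\ge1$, respectively.
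- A single construction is universal. If any family satisfies Statement 3 of Theorem 1, then the family from Section 3.1, or its mirror image, satisfies Statement 2. That family does not depend on $C$.
- A consistent learner needs only $O(\ln|C_n|)$ samples for fixed $\varepsilon,\delta$ [5]. Thus Theorem 3 is tight for $k$-DNF and for classes of bounded juntas. For classes closed under projections with thresholds at both ends, the gap at fixed accuracy is therefore either $\Theta(\log n)$ or $\Omega(n)$.
- Theorems 1 and 2 distinguish bounded from unbounded numbers of labels. They do not exclude a large ratio between two label complexities that both grow with $n$.
- Hiding one fair bit among many biased bits is the idea of [8, 9, 11]. Random projections have been combined with threshold phenomena in the theory of promise constraint satisfaction [2, 7]. Our main new step is Lemma 12, which derives a threshold law from a covering bound under an arbitrary distribution with rarely occurring ones.

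## 2 Definitions, Notations and Facts

We write $[n]=\{1,\dots,n\}$ and identify elements of $X_n$ with subsets of $[n]$. The distribution $\nu_j$ draws $p$ uniformly from $I_j$ and then draws $x$ from $\mu_p$. Thus $a_j(f)=\nu_j[f=1]$. For a set $J$ of consecutive scales, $Q_J$ denotes the uniform mixture of the $\nu_j$ with $j\in J$.

Complementing all instances and all labels turns a learning problem for $C$ into an equivalent problem for the dual class. This preserves literals and closure under projections. We refer to it as *duality*.

### 2.1 Prerequisites from Probability Theory

▶ **Lemma 4** ([19]). *Let $(Y_i,Y_i')$, $i\in[n]$, be independent copies of a pair of non-constant random bits with correlation coefficient $\rho$. Then $|\mathrm{Cov}(f(Y),f(Y'))|\le|\rho|$ for every $f:X_n\to\{0,1\}$.*

**Proof.** For $S\subseteq[n]$, let $\chi_S$ be the product of the standardized bits $Y_i$ with $i\in S$, and define $\chi'_S$ likewise. Both systems are orthonormal bases. The expectation $\mathbb E[\chi_S\chi'_T]$ equals $\rho^{|S|}$ if $S=T$ and vanishes otherwise. Expand $f$ in both bases and apply the Cauchy–Schwarz inequality. ◀

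▶ **Lemma 5** ([6]). *If $f$ is monotone, then $\varphi_f$ is non-decreasing, and $1-\varphi_f(tp)\le(1-\varphi_f(p))^t$ for every positive integer $t$ with $tp\le1$.*

We use Harris' inequality [13] in the following form: two decreasing events are non-negatively correlated under $\mu_p$.

▶ **Lemma 6.** *For every $t$ there is a $v(t)$ with the following property. Let $Y$ be binomially distributed with parameters $r,p$ and variance at least $v(t)$. If $A$ meets every set of $t$ consecutive elements of $\{0,\dots,r\}$, then $\Pr[Y\in A]\ge1/(2t)$.*

**Proof.** $Y$ is unimodal, and each value has probability at most $1/(4t)$ once the variance is large enough (see Corollary 8 and Lemma 9 in [8]). Cut $\{0,\dots,r\}$ into windows of length $t$, proceeding from the mode in both directions. The two outermost windows may be shorter. Every full window contains an element of $A$, and this element is at least as likely as each value in the next window further out. The two innermost windows have total probability at most $1/2$. Hence $t\Pr[Y\in A]\ge1/2$. ◀

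### 2.2 Prerequisites from Learning Theory

Let $P$ be a distribution on $X_n$. The *distance* between $f$ and $f'$ is $P[f\ne f']$. Let $D_{C,P}(\varepsilon)$ be the smallest number of parts into which $C_n$ can be split so that any two concepts in the same part have distance less than $\varepsilon$. Clearly,
$$D_{C,P(\cdot|R)}(\varepsilon)\le D_{C,P}(\varepsilon P(R)),\qquad D_{C,(P+P')/2}(\varepsilon)\le D_{C,P}(\varepsilon)\,D_{C,P'}(\varepsilon).\tag{1}$$
If $C$ is closed under projections and $P'$ is the image of $P$ under a projection $\pi$, then $f\mapsto f\circ\pi$ preserves distances. Therefore
$$D_{C,P'}(\varepsilon)\le D_{C,P}(\varepsilon).\tag{2}$$

▶ **Lemma 7.**

1. *([4]) If $m$ samples suffice to learn $C_n$ under the fixed distribution $P$ with parameters $\varepsilon,\delta$, then $D_{C,P}(4\varepsilon)\le2^m/(1-\delta)$.*
2. *([1]; see Lemma 13 in [8]) There is a semi-supervised learner for $C_n$ that, under every $P$, needs $O(\log(D_{C,P}(\varepsilon/6)/\delta)/\varepsilon)$ labels and a number of unlabeled samples depending on $n,\varepsilon,\delta$ only.*

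Consequently, $C$ is label-bounded on $\mathcal P$ if and only if $\sup_{P\in\mathcal P}D_{C,P}(\varepsilon)<\infty$ for every $\varepsilon>0$. In particular, the notion does not change if the learner is given $P$ itself.

Our lower bounds use two test samples.

▶ **Lemma 8.** *Let the target $c$ and the distribution $P$ be chosen at random, let $h$ be the learner's hypothesis, and let $x,x'$ be two further independent samples from $P$. Put*
$$Z=(-1)^{h(x)+c(x)+h(x')+c(x')}.$$
*Then $h$ has error less than $1/2-\beta$ with probability at most $\mathbb E[Z]/(4\beta^2)$.*

**Proof.** Given $c$, $P$ and $h$, the expectation of $Z$ is $(1-2P[h\ne c])^2$. Apply Markov's inequality. ◀

### 2.3 Examples

The property of having thresholds passes to subclasses, so the next lemma covers all classes named in the introduction.

▶ **Lemma 9.** *Let $k$ be a constant.*

1. *The class of Boolean combinations of $k$ monotone functions has thresholds at both ends.*
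2. *The same holds for $k$-DNF and for $k$-CNF.*
3. *Decision lists do not have thresholds, and neither do parities.*

**Proof.** 1. Let $f$ be monotone and $0<\theta<1/2$. Choose $d$ with $(1-\theta)^{2^d}<\theta$. The sequence $a_j(f)$ is non-increasing, so rounding it gives a binary sequence with at most one change. If $a_j(f)\ge\theta$, then $\varphi_f(2^{-j})\ge\theta$. Lemma 5 then gives $a_i(f)\ge\varphi_f(2^{d-j})>1-\theta$ for all $1\le i\le j-d-1$. Hence at most $d+1$ scales satisfy $\theta\le a_j(f)\le1-\theta$.

For a combination of $k$ monotone functions, apply this to each of them with $\theta/k$, and combine the $k$ binary sequences by the same Boolean operation. The result has at most $k$ changes, and a union bound gives the required approximation. The class is its own dual.

2. Let $f$ be a $k$-DNF with satisfiable terms, and let $f^+\ge f$ arise by deleting all negated variables. Condition on the event that the positive part of the $i$-th term is satisfied. The events "no earlier positive part is satisfied" and "the negated variables of term $i$ are 0" are both decreasing. By Harris' inequality, term $i$ is satisfied with probability at least $1-kp$, given that its positive part is the first satisfied one. Thus $|a_j(f)-a_j(f^+)|\le k2^{-j}$, and part 1 shows that $k$-DNF has thresholds at 0. Negating all concepts preserves this property. Finally, $k$-CNF is both the negation and the dual of $k$-DNF.

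3. The parity of $n$ variables has $\varphi(p)=(1-(1-2p)^n)/2\in[1/4,1/2]$ for $1/n\le p\le1/2$. This range contains arbitrarily many scales as $n$ grows. The dual of a parity is a parity or its negation.

For decision lists, take disjoint blocks of $256^l$ variables, $l\in[r]$. Let $f(x)=l\bmod2$, where $l$ is the first block containing a 1, and let $f(\mathbf 0)=0$. On scale $8l-4$, block $l$ contains no 1 with probability at most $e^{-8}$, and an earlier block contains a 1 with probability at most $1/8$. On these scales, $a_j(f)$ therefore alternates between values above $3/4$ and below $1/4$. Since $r$ is arbitrary, there are no thresholds at 0. The class is its own dual. ◀

## 3 Classes With and Without Thresholds

Theorem 1 is proved in Section 3.1. Its central lemma is used again for Theorem 2 in Section 3.2. Section 3.3 contains the proof of Theorem 3.

### 3.1 Proof of Theorem 1

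We first show that a class with thresholds looks small when the bias $p$ is spread over many scales.

▶ **Lemma 10.** *Let $C$ have thresholds at 0 with constant $K\ge1$, and put $H(\varepsilon)=2(1+2K/\varepsilon)^K$. For every $\varepsilon_0>0$ there is an $L_0$ such that $D_{C,Q_J}(\varepsilon)\le H(\varepsilon)$ on every cube, for every set $J$ of $L\ge L_0$ consecutive scales and every $\varepsilon\ge\varepsilon_0$.*

**Proof.** Apply the definition with $\theta=\varepsilon_0/8$, and let $L_0>8W/\varepsilon_0$. Draw $j$ uniformly from $J$ and $x$ from $\nu_j$. For every $f\in C_n$, with its sequence $(s_j)$,
$$\Pr[f(x)\ne s_j]\le\theta+W/L<\varepsilon_0/4 .$$
Identify $J$ with $[L]$. There are $t_1,\dots,t_K\in[L]$ such that $s_j\equiv s_1+|\{i:t_i<j\}|\pmod 2$ on $J$, where unused positions are set to $L$.

Put $w=\varepsilon L/(2K)$, and group the concepts according to $s_1$ and $\lceil t_1/w\rceil,\dots,\lceil t_K/w\rceil$. There are at most $H(\varepsilon)$ groups. Two sequences from the same group differ on fewer than $Kw=\varepsilon L/2$ scales of $J$. The corresponding concepts have distance less than $\varepsilon/2+\varepsilon_0/2\le\varepsilon$. ◀

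For $t\in[n]$, let $P_{L,n,t}$ draw $x\in X_n$ from $Q_{[L]}$ and then overwrite $x_t$ by a fair coin.

▶ **Lemma 11.** *Let $t\in[n]$ be uniformly random, let the distribution be $P_{L,n,t}$, and let the target be $x_t$. For every fully supervised learner with $m$ samples, the variable $Z$ from Lemma 8 satisfies*
$$\mathbb E[Z]\le\sqrt{2^{(L+1)(m+2)}/n}\,.$$

**Proof.** Write the $m$ training samples and the two test samples as the rows of a matrix. Condition on their biases $p_1,\dots,p_{m+2}$. The vector $b\in\{0,1\}^{m+2}$ of their labels is uniformly distributed, and we regard $Z$ as a function of the matrix, of $b$, and of the learner's coins.

Let $\Lambda$ be the law of the matrix when no column is overwritten. Under $\Lambda$ the columns are independent, and each equals $b$ with the same probability $q(b)\ge2^{-(L+1)(m+2)}$. Given $b$, the true law of the matrix has density
$$\frac{|\{t:\text{column }t\text{ equals }b\}|}{n\,q(b)}$$
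with respect to $\Lambda$. This density has mean 1 and variance at most $1/(nq(b))$. Replacing the true law by $\Lambda$ therefore changes $\mathbb E[Z]$ by at most the claimed bound.

After the replacement, the last entry of $b$ is a fair coin that is independent of all other arguments of $Z$. The expectation of $Z$ is then 0. ◀

The next lemma yields the converse. It says that, for a class without thresholds, a covering bound prevents rarely satisfied variables from jointly covering a noticeable part of the domain.

▶ **Lemma 12.** *Let $C$ be closed under projections and have no thresholds at 0. For every function $N:(0,1]\to\mathbb N$ and every $0<\gamma\le1$ there is an $\eta\in(0,1)$ with the following property. Let $P$ be a distribution on any cube $X_r$ with $D_{C,P}(\varepsilon)\le N(\varepsilon)$ for all $\varepsilon$. Let $R\subseteq X_r\setminus\{\mathbf 0\}$ satisfy $P[x\in R,\ x_l=1]\le\eta$ for all $l\in[r]$. Then $P(R)<\gamma$.*

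**Proof.** We proceed in four stages:

1. We find a concept that takes prescribed values on widely separated scales.
2. We apply a random projection to it.
3. We show that the resulting concept has almost uncorrelated values.
4. We conclude that it escapes every small cover.

*Stage 1.* We claim that there is a $\theta\in(0,1/2]$, depending on $C$ only, such that the following holds. For all $r$ and $\Delta$ there are a concept $f\in C$ and scales $j(l,b)\ge2$, where $l\in[r]$ and $b\in\{0,1\}$, with
$$\nu_{j(l,b)}[f=b]\ge\theta\qquad\text{and}\qquad j(l+1,b')\ge j(l,b)+\Delta\tag{3}$$
for all admissible $l,b,b'$.

Suppose first that, for some $\theta>0$, the number of scales with $\theta\le a_j(f)\le1-\theta$ is unbounded over $f\in C$. Then we select $r$ such scales far apart from each other and put $j(l,0)=j(l,1)$.

Otherwise, let $s_j(f)=1$ if $a_j(f)\ge1/2$, and $s_j(f)=0$ if not. These sequences approximate $a_j(f)$ as the definition of thresholds requires, so their number of changes must be unbounded. We select $r$ changes far apart from each other. At the $l$-th of them, we let $j(l,b)$ be the one of the two adjacent scales on which the sequence equals $b$. This gives (3) with $\theta=1/2$.

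Now put
$$N_0=N(\gamma\theta/8),\qquad \zeta=\frac{\theta^2}{256N_0},\qquad \eta=\gamma\zeta .$$
Choose $\Delta\ge2$ so large that $\tau=2^{2-\Delta}$ satisfies $3\sqrt\tau\le\zeta$. Assume that $P$ and $R$ satisfy the hypotheses of the lemma but $P(R)\ge\gamma$. For this $r$ and $\Delta$, take $f\in C_n$ as in (3), and write $\varphi=\varphi_f$.

*Stage 2.* Independently for each $l\in[r]$, toss a fair coin $b_l$ and draw $\lambda_l$ uniformly from $I_{j(l,b_l)}$. By (3), all possible outcomes satisfy $\lambda_1\le1/4$ and $\lambda_{l+1}\le2^{1-\Delta}\lambda_l$. Hence
$$\sum_{i>l}\lambda_i\le\tau\lambda_l\qquad\text{and}\qquad\sum_{i=1}^r\lambda_i\le\frac12 .\tag{4}$$
Given $\lambda=(\lambda_1,\dots,\lambda_r)$, choose the $n$ components of a projection $\pi:X_r\to X_n$ independently. Each component is the variable $x_l$ with probability $\lambda_l$, and the constant 0 with the remaining probability. Then $g=f\circ\pi$ is a random member of $C_r$.

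For fixed $x$ and given $\lambda$, the point $\pi(x)$ has distribution $\mu_{\lambda(x)}$, where $\lambda(x)=\sum_i\lambda_ix_i$.

*Stage 3.* For $x\ne\mathbf 0$, let $\ell(x)$ be the position of the first 1 in $x$. We claim:

- **(A)** $\Pr[g(x)=b]\ge\theta/4$ for all $x\ne\mathbf 0$ and $b\in\{0,1\}$.
- **(B)** $|\mathrm{Cov}(g(x),g(y))|\le\zeta$ for all $x,y\ne\mathbf 0$ with $\ell(x)\ne\ell(y)$.

Let $l=\ell(x)$ and $\lambda_{>l}=(\lambda_i)_{i>l}$. Given $\lambda_{>l}$ and $b_l$, the number $\lambda(x)$ is uniformly distributed on a translate of $I=I_{j(l,b_l)}$. Since (4) holds for every possible $\lambda_l\in I$, the shift is at most $\tau\inf I$. This is $\tau$ times the length of $I$. Averaging over $b_l$, we obtain
$$\bigl|\mathbb E[\varphi(\lambda(x))\mid\lambda_{>l}]-\bar a_l\bigr|\le\tau,\qquad\text{where }\ \bar a_l=\frac{a_{j(l,0)}(f)+a_{j(l,1)}(f)}2 .\tag{5}$$
By (3), $\theta/2\le\bar a_l\le1-\theta/2$. As $\tau\le\theta/4$, this proves (A).

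For (B), let $l=\ell(x)<\ell(y)$. The law of total covariance gives
$$\mathrm{Cov}(g(x),g(y))=\mathrm{Cov}\bigl(\varphi(\lambda(x)),\varphi(\lambda(y))\bigr)+\mathbb E\bigl[\mathrm{Cov}(g(x),g(y)\mid\lambda)\bigr].$$
The number $\lambda(y)$ is determined by $\lambda_{>l}$. In the first term we may thus replace $\varphi(\lambda(x))$ by $\mathbb E[\varphi(\lambda(x))\mid\lambda_{>l}]-\bar a_l$. By (5), this term has absolute value at most $\tau$.

For the second term, fix $\lambda$. The pairs $(\pi(x)_i,\pi(y)_i)$, $i\in[n]$, are independent and identically distributed. The two bits of a pair have covariance at most $\lambda(y)$ in absolute value. By (4), their variances are at least $\lambda(x)/2$ and $\lambda(y)/2$, and $\lambda(y)\le\tau\lambda(x)$. Their correlation coefficient therefore has absolute value at most
$$2\sqrt{\lambda(y)/\lambda(x)}\le2\sqrt\tau .$$
By Lemma 4, the same bound holds for the second term. Since $\tau+2\sqrt\tau\le\zeta$, this proves (B).

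*Stage 4.* Let $P'=P(\cdot\mid R)$. Under $P'$, each value of $\ell(x)$ has probability at most $\eta/\gamma=\zeta$. Two independent samples from $P'$ thus have the same value of $\ell$ with probability at most $\zeta$.

Fix $h:X_r\to\{0,1\}$, and consider the random variable $Y=P'[g\ne h]$. By (A), $\mathbb E[Y]\ge\theta/4$. By (B),
$$\mathrm{Var}[Y]\le\sum_{x,y}P'(x)P'(y)\,|\mathrm{Cov}(g(x),g(y))|\le2\zeta .$$
Chebyshev's inequality yields
$$\Pr[Y<\theta/8]\le\frac{128\zeta}{\theta^2}=\frac1{2N_0}.$$
On the other hand, (1) gives $D_{C,P'}(\theta/8)\le N_0$. Pick one concept from each part of a corresponding partition. With probability at least $1/2$, the concept $g$ has distance at least $\theta/8$ from all of them. This is impossible, because $g$ belongs to one of the parts. ◀

We can now give the **Proof of Theorem 1.**

*Statement 1 implies Statement 2.* By duality, we may assume that $C$ has thresholds at 0. Put $n_L=4^{(L+1)(L+2)}$ and
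$$\mathcal P=\{P_{L,n_L,t}\mid L\ge1,\ t\in[n_L]\}.$$
The distribution $P_{L,n,t}$ is the even mixture of the images of $Q_{[L]}$ under the two projections that fix $x_t$. By (1), (2) and Lemma 10,
$$D_{C,P_{L,n,t}}(\varepsilon)\le H(\varepsilon)^2\qquad\text{for }\varepsilon\ge\varepsilon_0\text{ and }L\ge L_0(\varepsilon_0).\tag{6}$$
For a given $\varepsilon$, this covers all but finitely many members of $\mathcal P$, and each remaining member lives on a finite cube. Hence $C$ is label-bounded on $\mathcal P$.

For $L\ge m$, Lemma 11 gives $\mathbb E[Z]\le2^{-(L+1)(L+2)/2}$. This is at most $4\alpha\beta^2$ for large $L$. By Lemma 8, the learner is $(\alpha,\beta)$-defeated for some value of $t$.

*Statement 2 implies Statement 3.* This is immediate.

*Statement 3 implies Statement 1.* Suppose that $C$ has thresholds at neither end and is label-bounded on $\mathcal P$. Put $N(\cdot)=\sup_{P\in\mathcal P}D_{C,P}(\cdot)$. Given $\varepsilon$, choose $\eta$ so that Lemma 12 holds with $\gamma=\varepsilon/4$ for both $C$ and its dual.

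Let $P\in\mathcal P$. Split the variables into at most $N(\eta)$ groups so that variables in the same group have distance less than $\eta$. Fix a group $G$ and a variable $x_i$ in it. By (2), the marginal distribution of the variables in $G$ satisfies the bound $N$ as well.

Let $R$ be the event that $x_i=0$ while some variable in $G$ equals 1. For each $x_l$ in $G$, the event "$R$ and $x_l=1$" implies $x_l\ne x_i$, so it has probability less than $\eta$. Lemma 12, applied to the marginal distribution, gives $P(R)<\varepsilon/4$. By duality, the same bound holds with 0 and 1 exchanged. Thus all variables in $G$ agree outside an event $E_G$ of probability less than $\varepsilon/2$.

Suppose that some literal in $G$ has error at least $\varepsilon$. Then it errs on a set of probability at least $\varepsilon/2$ outside $E_G$. A single sample from this set makes every literal in $G$ inconsistent. By a union bound over the groups,
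$$\left\lceil\frac2\varepsilon\ln\frac{N(\eta)}\delta\right\rceil$$
samples suffice for every learner that returns a consistent literal. This number does not depend on $P$, so Statement 3 fails. ◀

### 3.2 Proof of Theorem 2

The two statements exclude each other by Theorem 1. Suppose that the first one fails. Then some member $C$ of the hierarchy has no thresholds at 0. Every sufficiently high member $C'$ contains all functions
$$f(x_1\oplus x_{\sigma(1)},\dots,x_n\oplus x_{\sigma(n)}),\qquad f\in C_n,\ \ \sigma:[n]\to[n].$$
Let $C'$ be label-bounded on $\mathcal P$, and put $N(\cdot)=\sup_{P\in\mathcal P}D_{C',P}(\cdot)$. Given $\varepsilon$ and $\delta$, take $\eta$ from Lemma 12 for $C$, $N$ and $\gamma=\varepsilon\delta/2$.

Let $P\in\mathcal P$. Split the variables into at most $N(\eta)$ groups so that variables in the same group have distance less than $\eta$. Choose one representative in each group, and let $x_{\sigma(i)}$ be the representative of $x_i$. Put $z_i=x_i\oplus x_{\sigma(i)}$, and let $P_z$ be the distribution of $z$.

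The map $f\mapsto f\circ z$ sends $C_n$ into $C'_n$ and turns distances under $P_z$ into distances under $P$. Hence $D_{C,P_z}\le N$. Moreover, each $z_i$ equals 1 with probability less than $\eta$. Lemma 12 with $R=X_n\setminus\{\mathbf 0\}$ shows that $P[z\ne\mathbf 0]<\gamma$.

An instance with $z=\mathbf 0$ is determined by the values of the representatives. So $P$ puts mass greater than $1-\gamma$ on at most $2^{N(\eta)}$ points. A point of mass $p$ contributes at most $p(1-p)^m\le1/m$ to the expected error of the rote learner with $m$ samples. For $m\ge2^{N(\eta)}/\gamma$, the expected error is therefore less than $2\gamma=\varepsilon\delta$, whatever the target is. Markov's inequality completes the proof. ◀

### 3.3 Proof of Theorem 3

In view of Lemma 7, and after replacing $\varepsilon_0$ by $\varepsilon_0/6$, the first property follows from a bound $D_{C,P}(\varepsilon)\le(2/\varepsilon)^{O(1)}$ for all $\varepsilon_0\le\varepsilon\le1$ and $P\in\mathcal P_n$.

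In case (a), assume thresholds at 0, fix $L=L_0(\varepsilon_0)$, and let $\mathcal P_n=\{P_{L,n,t}\mid t\in[n]\}$. The first property follows from (6). For $m\le(\log_2n)/(2L+2)$, Lemma 11 gives $\mathbb E[Z]\le2^{L+1}n^{-1/4}$. Lemma 8 then yields the second property for large $n$.

For case (b) we need targets other than literals.

▶ **Lemma 13.** *Under the assumptions of case (b), one of $C$ and its dual contains, for every $t$, the disjunction of $t$ variables or its negation.*

**Proof.** By a theorem of Simon [17], a Boolean function with $d$ relevant variables has an input at which $\Omega(\log d)$ different single-bit flips change its value. At least half of these bits have the same value at that input. We fix all other variables and pass to the dual if necessary. We obtain concepts $f\in C$ with arbitrarily many variables whose value at every unit vector differs from $f(\mathbf 0)$.

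Let $r$ be given. By Ramsey's theorem [16], applied to subsets of each size up to $r$, a sufficiently large such $f$ becomes a symmetric function of $r$ suitable variables when the others are set to 0. Let $w_i$ be the value of this symmetric function on inputs with $i$ ones. Then $w_0\ne w_1$.

Suppose that $C$ contains neither the disjunction of $t\ge2$ variables nor its negation. By fixing variables, we see that every subword $w_i\cdots w_{i+t}$ describes a symmetric member of $C_t$. Hence neither $01^t$ nor $10^t$ occurs as a subword. As $w_0\ne w_1$, any $t$ consecutive letters include both values.

By Lemma 6, the acceptance probability of the symmetric function lies in $[1/(2t),\,1-1/(2t)]$ whenever $2v(t)/r\le p\le1/2$. This range contains arbitrarily many scales as $r$ grows, which contradicts the existence of thresholds at 0. ◀

By duality and Lemma 13, the following result settles cases (b) and (c).

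▶ **Lemma 14.** *The conclusion of Theorem 3 holds with $g(n)=n^k$ in each of the following situations:*

- *(i) $k=1$, and $C$ is closed under projections, has thresholds at 0, and contains for every $t$ the disjunction of $t$ variables or its negation.*
- *(ii) $C$ is the class $k$-DNF.*

**Proof.** We first describe the adversary, then prove the covering bound, and finally analyze a fully supervised learner.

*The adversary.* Let $C^*$ be $C$ in situation (i), and the class of monotone functions in situation (ii). Take $H$ and $L=L_0(\varepsilon_0/4)$ from Lemma 10 for $C^*$. Let $\xi$ be a power of two with $\xi\le\min\{1/4,\ \varepsilon_0/16,\ \alpha\beta^2/10\}$. Put
$$T=2^L/\xi^2,\qquad q=(kT/n)^k,$$
and let $M$ be the largest power of two with $Mq\le\xi$. Then $M>\xi/(2q)$, and $M\to\infty$ as $n\to\infty$. We assume throughout that $n$ is large.

Let $J$ consist of the $L$ consecutive scales on which $1/\xi<Mp\le2^L/\xi$. Regard a sample from $Q_J$ on $X_M$ as a set $z\subseteq[M]$. It is empty with probability at most $e^{-1/\xi}\le\xi$. By Markov's inequality, it has more than $T$ elements with probability at most $\xi$. Let $Q'$ be $Q_J$ conditioned on $1\le|z|\le T$, an event of probability at least $1/2$. By symmetry,
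$$Q'[i\in z]\le T/M\qquad\text{for all }i\in[M].\tag{7}$$

The adversary draws a system $U$ of $2M$ independent, uniformly random $k$-element sets $u_{b,i}\subseteq[n]$, where $b\in\{0,1\}$ and $i\in[M]$. Put $u_b(z)=\bigcup_{i\in z}u_{b,i}$. The distribution $P_U$ tosses a fair coin $b$, draws $z$ from $Q'$, and outputs $u_b(z)$. The target $c_U$ accepts $x$ if and only if $x\supseteq u_{1,i}$ for some $i$.

The target is a monotone $k$-DNF. In situation (i), it or its negation belongs to $C_n$. If only negated disjunctions are available, we negate all targets, which does not affect the argument.

*The covering bound.* Call $U$ *good* if, for all $b\in\{0,1\}$ and $f\in C_n$, there is an $f^*\in C^*_M$ with
$$Q'[f(u_b(z))\ne f^*(z)]\le\varepsilon_0/4 .$$
For good $U$ and $\varepsilon\ge\varepsilon_0$, the triangle inequality, (1) and Lemma 10 give
$$D_{C,P_U}(\varepsilon)\le D_{C^*,Q'}(\varepsilon/2)^2\le H(\varepsilon/4)^2 .$$
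We put $\mathcal P_n=\{P_U\mid U\text{ good}\}$ and claim that $U$ is good with probability at least $1/2$.

In situation (i), fix $b$ and call an index $i$ *repeated* if $u_{b,i}=u_{b,i'}$ for some $i'\ne i$. Let the $v$-th component of the projection $\pi_b:X_M\to X_n$ be $z_i$ if $i$ is the only index with $u_{b,i}=\{v\}$, and 0 otherwise. Then $\pi_b(z)=u_b(z)$ unless $z$ contains a repeated index. We take $f^*=f\circ\pi_b$.

The expected number of repeated indices is at most $M^2/n$. By (7), the $Q'$-probability of containing one has expectation at most $TM/n=Mq\le\xi$. By Markov's inequality and a union bound over $b$, the system $U$ fails to be good with probability at most $8\xi/\varepsilon_0\le1/2$.

In situation (ii), take the monotone function $f^*(z)=\max_{y\subseteq z}f(u_b(y))$. Let $d$ be the maximum, over $b$ and $v\in[n]$, of the number of indices $i$ with $v\in u_{b,i}$. For each $y$ with $f(u_b(y))=1$, fix a term of $f$ that $u_b(y)$ satisfies. If $f^*(z)\ne f(u_b(z))$, then $z$ contains such a $y$ together with an index $i\notin y$ whose set $u_{b,i}$ contains a negated variable of that term. For each $y$ there are at most $kd$ such indices. Under $\mu_p$ with $Mp\le T$, this event has probability at most
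$$\sum_{y\subseteq[M]}p^{|y|}\,kdp=(1+p)^Mkdp\le e^TkT\,\frac dM .$$
Under $Q'$ the probability is at most twice this bound.

Each of the $2n$ counts that define $d$ is binomial with parameters $M$ and $k/n$. Markov's inequality for their squares gives $\Pr[d\ge\omega M]\le2(k/M+k^2/n)/\omega^2$ for every $\omega>0$. Since $T$ does not depend on $n$, the probability that $U$ is good tends to 1.

*The fully supervised learner.* We may assume that the learner receives exactly
$$m=\lfloor\xi^2/(T^2q)\rfloor=\Omega(n^k)$$
samples. For the moment, $U$ is not conditioned on being good. Let the two test samples from Lemma 8 be $x=u_b(z)$ and $x'=u_{b'}(z')$. Every sample has at most $kT$ ones. It therefore contains an independent random $k$-set with probability at most $\binom{kT}{k}/\binom nk\le q$. We make three observations.

- Let $G$ be the event that $z$ and $z'$ are disjoint from each other and from the index sets of all training samples. By (7), $G$ fails with probability at most $(2m+1)T^2/M\le6\xi$.
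- Let $h^-$ be the hypothesis that the learner would return, with the same coins, if the terms with indices in $z\cup z'$ were removed from $c_U$ when labeling the training samples. Given index sets for which $G$ holds, these at most $2T$ terms are independent of the training instances. Hence the probability that $G$ holds and $h^-\ne h$ is at most $2Tmq\le2\xi$.
- If $b=1$, then $c_U(x)=1$, because $z$ is non-empty. If $b=0$, then $c_U(x)=1$ with probability at most $Mq\le\xi$. The same holds for $x'$.

Except with probability $10\xi$, the variable $Z$ therefore coincides with
$$Z^-=\mathbb I(G)\cdot(-1)^{h^-(x)+b+h^-(x')+b'},$$
where $\mathbb I(G)$ is the indicator of $G$.

Condition on index sets for which $G$ holds, on the learner's coins, on the coins of the training samples, and on all sets $u_{0,i},u_{1,i}$ with $i\notin z\cup z'$. Then $h^-$ is fixed. The distribution of $(x,x')$ is the same for all four values of $(b,b')$. Hence $\mathbb E[Z^-]=0$, and $\mathbb E[Z]\le20\xi$.

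By Lemma 8, the error is below $1/2-\beta$ with probability at most $5\xi/\beta^2\le\alpha/2$. Conditioned on $U$ being good, this probability is at most $\alpha$. So the learner is $(\alpha,\beta)$-defeated for some good $U$. ◀

## 4 Final Remarks:

For classes closed under projections, the threshold law decides exactly how far the separation of [8] extends with literals as hard targets. For hierarchies, it decides whether an unbounded separation with arbitrary targets occurs in every member. We have not determined whether a single class without thresholds can have such a separation whose hard targets are not literals. By the proof of Theorem 2, it would disappear once parities of two variables may be substituted for the variables. It also remains open whether the orders of growth that occur for classes with thresholds can be classified beyond the jump from $\log n$ to $n$.
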